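# Quaternion decomposition of real arrays: border rank and rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quaternion Canonical Polyadic Decomposition (Q-CPD) writes a third-order array as a sum of terms with two quaternion factors and one real factor. This paper asks whether it needs fewer terms than the ordinary CPD when the data are real. We mainly study the border rank, that is, the number of terms needed for arbitrarily accurate approximation. If $P\to\infty$ and $P/N\to0$, almost every real $N\times P\times N$ tensor has quaternion border rank $(1+o(1))NP/4$. This is asymptotically half of its complex border rank, and no real tensor has a larger gain. More generally, we find the leading term for almost every real tensor when the middle dimension tends to infinity, is negligible compared with the outer ones, and the outer ones have a finite positive limiting ratio. This term has infinitely many breakpoints, which come from a sharp relation between left and right ranks of quaternion matrices. Almost every real $N\times N\times N$ tensor has quaternion border rank between $N^2/5$ and $0.21N^2$ for large $N$, against at least $N^2/3$ over $\mathbb R$ or $\mathbb C$. Finally, we give one explicit real tensor whose exact quaternion rank is smaller than its real and complex ranks.

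## 1. Introduction

Quaternion arrays are used to model vector-valued data such as color and polarimetric images. Flamant, Luciani, Miron and Zniyed [4] gave them a multilinear theory and introduced the Q-CPD

$$
\mathcal T_{i_1i_2i_3}=\sum_{f=1}^F A_{i_1f}B_{i_2f}C_{i_3f},\qquad A\in\mathbb H^{N_1\times F},\ B\in\mathbb R^{N_2\times F},\ C\in\mathbb H^{N_3\times F}.
$$

Models with three quaternion factors are studied in [7, 9]. The Q-CPD contains the real CPD, so a real tensor has a quaternion rank as well as real and complex ranks. For real matrices the three ranks agree. To our knowledge, whether quaternion factors can lower the rank of a real third-order tensor has not been examined.

Over $\mathbb R$ and $\mathbb C$, the rank of large tensors follows the parameter count $N_1N_2N_3/(N_1+N_2+N_3)$. Strassen [13] and Lickteig [8] established this for the generic rank. Buczyński and Michałek [3] recently proved it for the maximal rank when the dimensions grow proportionally. In the cubic case this gives $(1+o(1))N^2/3$ terms, which is the best bound we know of for the quaternion rank or border rank of an arbitrary real tensor. Counting parameters suggests no improvement. A quaternion term has about $9N$ real parameters and there are $4N^3$ real equations, which gives $4N^2/9$.

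This paper shows that real tensors nevertheless have shorter quaternion approximations. The reason is the distinction between left and right linear independence emphasized in [4]: the $4\times4$ identity matrix is the sum of a matrix of right rank one and a matrix of left rank one. We make three contributions.

*(i)* We determine, up to scaling, the pairs of left and right ranks with which an identity matrix can be approximated (Theorem 3.4).

*(ii)* We obtain the leading term of the quaternion border rank of almost every real tensor when $N_2\to\infty$, $N_2=o(N_1)$ and $N_1/N_3$ has a finite positive limit (Theorem 5.2). We also obtain it when $N_1=N_3\to\infty$ and $N_2/N_1\to4/(d^2-1)$ for an integer $d\ge2$. For large cubic tensors we place the constant between $0.2$ and $0.21$ (Theorem 5.5).

*(iii)* We exhibit a real $18\times10\times18$ tensor of quaternion rank at most $31$ and complex rank at least $32$ (Proposition 5.6).

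Section 2 fixes notation. Section 3 solves the matrix problem. Section 4 turns identities on small arrays into border rank bounds for large ones, using ideas from fast matrix multiplication [2, 10, 11]. Section 5 contains the results on real tensors, and Section 6 concludes. Appendix A treats the explicit example.

## 2. Preliminaries

This section collects the known facts on quaternion matrices and tensor ranks that we use. We write $1,\mathbf i,\mathbf j,\mathbf k$ for the basis of $\mathbb H$, $\overline X$ for the entrywise conjugate, $X^{\mathsf H}$ for the conjugate transpose and $\otimes$ for the Kronecker product.

### 2.1. Left and right ranks

Products and inverses of quaternion matrices are the usual ones, called *direct* in [4]. The right rank $\operatorname{rank}_R X$ and the left rank $\operatorname{rank}_L X$ are the dimensions of the right and left spans of the columns of $X$. The following facts are standard [4, 14].

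- $\operatorname{rank}_R X\le x$ if and only if the rows of $X$ lie in a left subspace of dimension at most $x$.
- $\operatorname{rank}_L Y\le y$ if and only if the rows of $Y$ lie in a right subspace of dimension at most $y$, that is, $Y_{mp}=\sum_{t=1}^y v_{tp}u_{mt}$ for some quaternions $u_{mt},v_{tp}$.
- Conjugation exchanges the two ranks. Multiplication by a real matrix, on either side, increases neither.

Write $X=X'+X''\mathbf j$ with $X',X''$ complex, and set

$$
X^{11}=X',\qquad X^{12}=X'',\qquad X^{21}=-\overline{X''},\qquad X^{22}=\overline{X'}.
$$

The direct and reverse complex adjoints satisfy [4, §2.2.4]

$$
\operatorname{rank}\begin{bmatrix}X^{11}&X^{12}\\X^{21}&X^{22}\end{bmatrix}=2\operatorname{rank}_R X,\qquad
\operatorname{rank}\begin{bmatrix}X^{11}&X^{21}\\X^{12}&X^{22}\end{bmatrix}=2\operatorname{rank}_L X. \tag{2.1}
$$

### 2.2. The ranks of a real tensor

For $a\in\mathbb H^{N_1}$, $b\in\mathbb R^{N_2}$ and $c\in\mathbb H^{N_3}$, the term $a\circ b\circ c$ has entries $a_{i_1}b_{i_2}c_{i_3}$. It is $\mathbb R$-trilinear in $(a,b,c)$. The *quaternion rank* $\mathrm R_{\mathbb H}(\mathcal T)$ is the least number of such terms with sum $\mathcal T$. The *quaternion border rank* $\underline{\mathrm R}_{\mathbb H}(\mathcal T)$ is the least $F$ such that $\mathcal T$ is a limit of tensors of quaternion rank at most $F$. It is thus the least $F$ for which the approximation problem of [4, §5] has infimum zero.

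The usual ranks and border ranks carry the subscripts $\mathbb R$ and $\mathbb C$. Horizontal, lateral and frontal slices fix $i_1$, $i_2$ and $i_3$, respectively. "Almost every" refers to Lebesgue measure on the real tensors of a given format.

**Proposition 2.1 (Elementary bounds).** *Every real tensor satisfies $\frac12\underline{\mathrm R}_{\mathbb C}\le\underline{\mathrm R}_{\mathbb H}\le\underline{\mathrm R}_{\mathbb R}$. Almost every real tensor satisfies*

$$
\underline{\mathrm R}_{\mathbb R}\ \ge\ \underline{\mathrm R}_{\mathbb C}\ \ge\ \frac{N_1N_2N_3}{N_1+N_2+N_3}. \tag{2.2}
$$

*Proof.* A real CPD is a Q-CPD. The continuous map $\mathcal T'+\mathcal T''\mathbf j\mapsto\mathcal T'$ fixes real tensors and sends $a\circ b\circ c$ to $a'\circ b\circ c'-a''\circ b\circ\overline{c''}$, as in [4, §4.2.2]. This proves the first claim.

The tensors of complex border rank at most $F$ form a variety of dimension at most $F(N_1+N_2+N_3)$. If this variety is proper, its real points have measure zero. ∎

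## 3. Splitting a real matrix into left and right parts

This section studies the matrix problem that governs the later results. We first prove an obstruction, and then show that it is the only one up to scaling.

### 3.1. Definition

Let $e=(e_1,e_2,e_3,e_4)^{\mathsf T}=(1,\mathbf i,\mathbf j,\mathbf k)^{\mathsf T}$ and $E=ee^{\mathsf H}$. The classical relations $e_\alpha\overline{e_\beta}+e_\beta\overline{e_\alpha}=2\delta_{\alpha\beta}$ give

$$
E+\overline E=2I_4,\qquad \operatorname{rank}_R E=\operatorname{rank}_L\overline E=1. \tag{3.1}
$$

**Definition 3.1 (Admissible triple).** A triple of nonnegative integers $(n;x,y)$ is *admissible* if $I_n$ is a limit of matrices $X+Y$ with $\operatorname{rank}_R X\le x$ and $\operatorname{rank}_L Y\le y$.

Any invertible real matrix can replace $I_n$ in this definition. Conjugation shows that $x$ and $y$ can be exchanged. Block diagonal matrices show that a sum of admissible triples is admissible. By (3.1), the triple $(4;1,1)$ is admissible.

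For integers $k\ge1$ and reals $x,y\ge0$, put

$$
\ell_k(x,y)=\frac{2k}{k+1}\,x+\frac{2(k+1)}{k}\,y,\qquad
\Delta(x,y)=\inf_{k\ge1}\min\{\ell_k(x,y),\ell_k(y,x)\}. \tag{3.2}
$$

The function $\Delta$ is symmetric, homogeneous and concave, hence continuous for $x,y>0$. It satisfies $\Delta(x,x)=4x$ and $\Delta(x,y)\ge x+y+\min(x,y)$.

### 3.2. An obstruction

The next proof maps quaternion matrices linearly to larger complex matrices, in the spirit of the Young flattenings of Landsberg and Ottaviani [6].

**Lemma 3.2 (Rank inequality).** *If $(n;x,y)$ is admissible, then $n\le\Delta(x,y)$.*

*Proof.* Fix $k\ge 1$. Let $S_1=\begin{bmatrix}I_k\\0\end{bmatrix}$ and $S_2=\begin{bmatrix}0\\I_k\end{bmatrix}$, both of size $(k+1)\times k$. Define the $\mathbb R$-linear map

$$
\Psi(X)=\sum_{\alpha,\beta=1}^2X^{\alpha\beta}\otimes S_\alpha\otimes S_\beta^{\mathsf T}.
$$

If $\operatorname{rank}_R X\le x$, then (2.1) gives $X^{\alpha\beta}=U_\alpha V_\beta$ with inner dimension $2x$. Hence

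$$
\Psi(X)=\Big(\sum_\alpha U_\alpha\otimes S_\alpha\otimes I_k\Big)\Big(\sum_\beta V_\beta\otimes I_k\otimes S_\beta^{\mathsf T}\Big)
$$

has rank at most $2xk^2$. If $\operatorname{rank}_L Y\le y$, then (2.1) gives $Y^{\alpha\beta}=U_\beta V_\alpha$ with inner dimension $2y$. Hence

$$
\Psi(Y)=\Big(\sum_\beta U_\beta\otimes I_{k+1}\otimes S_\beta^{\mathsf T}\Big)\Big(\sum_\alpha V_\alpha\otimes S_\alpha\otimes I_{k+1}\Big)
$$

has rank at most $2y(k+1)^2$.

Next, $\Psi(I_n)$ consists of $n$ copies of the map $Z\mapsto S_1ZS_1+S_2ZS_2$ on $k\times(k+1)$ matrices. Let $Z$ lie in its kernel, and add to $Z$ two zero rows numbered $0$ and $k+1$. Then $Z_{ij}=-Z_{i-1,j+1}$ for $1\le i\le k+1$ and $1\le j\le k$. Every antidiagonal meets one of the added rows, so $Z=0$. Thus $\Psi(I_n)$ has rank $nk(k+1)$.

Matrix rank cannot increase in a limit, so $nk(k+1)\le2xk^2+2y(k+1)^2$. This is $n\le\ell_k(x,y)$. Exchanging $x$ and $y$ completes the proof. ∎

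### 3.3. A matching construction

**Lemma 3.3 (Reflection).** *If $(n;x,y)$ is admissible and $n\le4y$, then $(8y-n;\ x+4y-n,\ y)$ is admissible.*

*Proof.* Since $E^2=4E$, the matrix $\overline E/2=I_4-E/2$ is its own inverse. So $\Omega=I_y\otimes\overline E/2$ is its own inverse, and it has left rank $y$.

Every matrix of left rank at most $y$ can be written as $P\Omega Q$ with $P,Q$ real. Indeed, in $\sum_t v_{tp}u_{mt}$ we expand $v_{tp}$ in the basis $(e_\beta)$ and $u_{mt}$ in the basis $(\overline{e_\alpha}/2)$, and use $\overline E_{\alpha\beta}=e_\beta\overline{e_\alpha}$.

Padding with zeros, take matrices of size $4y\times4y$ with the required ranks and $X+Y\to\operatorname{diag}(I_n,0)$. Write $Y=P\Omega Q$. Sufficiently small perturbations make $P$ and $Q$ invertible and preserve the limit. Then $Y^{-1}=Q^{-1}\Omega P^{-1}$ also has left rank $y$.

Let $J=\begin{bmatrix}0\\I_{4y-n}\end{bmatrix}$ have $4y$ rows, and set

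$$
M=\begin{bmatrix}X+Y&J\\J^{\mathsf T}&0\end{bmatrix},\qquad
\widetilde Y=\begin{bmatrix}Y^{-1}&0\\0&0\end{bmatrix},\qquad
\widetilde X=M^{-1}-\widetilde Y.
$$

The matrix $M$ tends to a permutation matrix of size $8y-n$. So $M$ is eventually invertible, and $\widetilde X+\widetilde Y$ tends to an invertible real matrix. Finally,

$$
M\widetilde X=I-M\widetilde Y=\begin{bmatrix}-XY^{-1}&0\\-J^{\mathsf T}Y^{-1}&I_{4y-n}\end{bmatrix},
$$

which gives $\operatorname{rank}_R\widetilde X\le x+4y-n$. ∎

**Theorem 3.4 (Left–right splitting).** *Every admissible triple satisfies $n\le\Delta(x,y)$. Conversely, for all positive integers $x,y$ there is an integer $m\ge1$ such that $(m\Delta(x,y);mx,my)$ is admissible. Moreover,*

$$
\Delta(x,y)=\ell_k(x,y)\qquad\text{when}\qquad \frac{k-1}{k+1}\le\frac yx\le\frac{k}{k+2}. \tag{3.3}
$$

*Proof.* The first claim is Lemma 3.2. Let $t_k=k(k+1)/2$ and

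$$
\tau_k=(2k^2-1;\ t_k,\ t_{k-1}).
$$

The triple $\tau_1=(1;1,0)$ is admissible. Exchanging the last two entries of $\tau_k$ and applying Lemma 3.3 gives $\tau_{k+1}$. So all $\tau_k$ are admissible. Both $\tau_k$ and $\tau_{k+1}$ satisfy $n=\ell_k(x,y)$.

If $x>y$, then $y/x$ lies in one of the intervals in (3.3), whose endpoints are $t_{k-1}/t_k$ and $t_k/t_{k+1}$. A nonnegative integer combination of $\tau_k$ and $\tau_{k+1}$ therefore equals $(m\ell_k(x,y);mx,my)$ for some integer $m\ge1$. This triple is admissible, and Lemma 3.2 forces $\ell_k(x,y)=\Delta(x,y)$. The case $x<y$ is symmetric, and the case $x=y$ is (3.1). ∎

## 4. From small arrays to border rank bounds

Applying (3.1) along the real mode splits a real $N\times P\times N$ tensor into two parts. The horizontal slices of the first lie in a left subspace of dimension about $NP/4$. The frontal slices of the second lie in a right subspace of the same dimension.

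Two difficulties remain. These subspaces are not spanned by rank-one matrices with a real factor in mode 2. Also, paying for the two parts separately would cost $NP/2$ terms and give no gain. This section removes both difficulties.

### 4.1. Frames

**Definition 4.1 (Frame).** A *frame* of format $n_1\times n_2\times n_3$ is a triple $W=(W_1,W_2,W_3)$, where $W_1\subset\mathbb H^{n_2\times n_3}$ is a left subspace, $W_2\subset\mathbb H^{n_1\times n_3}$ is a real subspace and $W_3\subset\mathbb H^{n_1\times n_2}$ is a right subspace. We write $\mathcal L(W)$ for the set of sums $\mathcal X_1+\mathcal X_2+\mathcal X_3$ in which the horizontal slices of $\mathcal X_1$ lie in $W_1$, the lateral slices of $\mathcal X_2$ lie in $W_2$, and the frontal slices of $\mathcal X_3$ lie in $W_3$.

**Definition 4.2 (Achievable densities).** A triple $(\delta_1,\delta_2,\delta_3)$ is *achievable* if, in some fixed format, there is a sequence of frames $W^\nu$ with

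$$
\dim_{\mathbb H}W_1^\nu\le\delta_1n_2n_3,\qquad \dim_{\mathbb R}W_2^\nu\le\delta_2n_1n_3,\qquad \dim_{\mathbb H}W_3^\nu\le\delta_3n_1n_2,
$$

such that the distance from every real tensor of that format to $\mathcal L(W^\nu)$ tends to zero.

### 4.2. Two identities

A *product block* of shape $(m,h,m')$ in mode 1 is a tensor

$$
\sum_{J=1}^m\sum_{r=1}^h\sum_{K=1}^{m'}x_{JK}\circ b_{Jr}\circ c_{rK},
$$

with arbitrary vectors, real in mode 2. It is the image of the real matrix multiplication tensor $\langle m,h,m'\rangle$ under an $\mathbb R$-linear substitution. Product blocks in modes 2 and 3 are defined by placing the vectors indexed by $(J,K)$ in that mode. A *grid* of side $g$ is a product block of shape $(g,1,g)$.

Brockett and Dobkin [2] discovered that thin matrix products need asymptotically one multiplication per output entry. We include a short proof of the approximate version that we need.

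**Lemma 4.3 (Thin products).** *For every $h\ge1$ and $\eta>0$ there are $m,m'$ with $\underline{\mathrm R}_{\mathbb R}\langle m,h,m'\rangle\le(1+\eta)mm'$. Consequently, for every $g$, a product block of shape $(mg,h,m'g)$ is a limit of sums of at most $(1+\eta)mm'$ grids of side $g$ in the same mode.*

*Proof.* Let $u_1,u_2$ be real forms of degree $r$ in $r$ variables, and let $v_1,v_2$ be linear forms. Choose $\mu=\binom{2r-1}{r}$ real points $\xi$ such that the values at these points are coordinates on the forms of degree $r$. The numbers $u_1(\xi)\,\partial_jv_2-u_2(\xi)\,\partial_jv_1$ are then the entries of the product of an arbitrary $\mu\times2$ matrix and an arbitrary $2\times r$ matrix. Each is the limit, as $\varepsilon\to0$, of

$$
\frac{\big(u_1(\xi)+\varepsilon\,\partial_ju_2(\xi)\big)\big(v_1(\xi)+\varepsilon\,\partial_jv_2\big)-u_1(\xi)v_1(\xi)}{\varepsilon}-\partial_j(u_2v_1)(\xi).
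$$

The fractions use $\mu r+\mu$ bilinear products in total. The form $u_2v_1$ is recovered linearly from its values at $\binom{2r}{r+1}\le2\mu$ suitable points, each costing one product. Thus $\underline{\mathrm R}_{\mathbb R}\langle\mu,2,r\rangle\le\mu r(1+3/r)$. Take the $s$-th Kronecker power with $2^s\ge h$, and then take $r$ large. This proves the first claim.

For the second, write $\langle mg,h,m'g\rangle=\langle m,h,m'\rangle\otimes\langle g,1,g\rangle$. After substitution, each rank-one term of the first factor gives one grid. ∎

The second identity lets three grids share their terms. It uses the trilinear aggregation method of Pan [10], which also underlies Schönhage's example of non-additive border rank [11].

**Lemma 4.4 (Aggregation).** *The sum of three grids of side $k^2$, one in each mode, has quaternion border rank at most $k^4+17k^3$.*

*Proof.* Let $f=(f_1,f_2,f_3,f_4)$ range over $\{1,\dots,k\}^4$. Index the three grids as

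$$
\sum_f x_f\circ b_{f_1f_2}\circ c_{f_3f_4},\qquad
\sum_f a_{f_1f_3}\circ y_f\circ \tilde c_{f_2f_4},\qquad
\sum_f \tilde a_{f_1f_4}\circ \tilde b_{f_2f_3}\circ z_f .
$$

Consider the tensor of rank at most $k^4$

$$
\sum_f(a_{f_1f_3}+\tilde a_{f_1f_4}+\varepsilon x_f)\circ(b_{f_1f_2}+\tilde b_{f_2f_3}+\varepsilon y_f)\circ(c_{f_3f_4}+\tilde c_{f_2f_4}+\varepsilon z_f).
$$

Its expansion has $8$ sums of order zero in $\varepsilon$ and $12$ sums of order one. Three of the latter are the given grids. Each of the other $17$ sums contains two doubly indexed factors from different grids. Together these two factors depend on only three of the four indices. Summing the remaining factor over the fourth index shows that the sum has rank at most $k^3$.

Subtract these $17$ sums, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

### 4.3. Amplification

**Theorem 4.5 (Amplification of frames).** *Suppose that $(\delta_1,\delta_2,\delta_3)$ is achievable. As $\min(N_1,N_2,N_3)\to\infty$, uniformly over real tensors $\mathcal T$ of format $N_1\times N_2\times N_3$,*

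$$
\underline{\mathrm R}_{\mathbb H}(\mathcal T)\le(1+o(1))\max\{\delta_1N_2N_3,\ \delta_2N_1N_3,\ \delta_3N_1N_2\}.
$$

*Proof.* Pad $\mathcal T$ with zeros and cut it into $M_1\times M_2\times M_3$ blocks of the format of the frames, where $M_i=\lceil N_i/n_i\rceil$. The result is a limit of tensors whose blocks all lie in $\mathcal L(W^\nu)$. It suffices to bound the border rank of these tensors independently of $\nu$. Write one of them, block by block, as $\mathcal X_1+\mathcal X_2+\mathcal X_3$.

Let $(w_t)$ be a left basis of $W_1^\nu$. Let $b_{Jr}$ be the $r$-th unit vector of the $J$-th block in mode 2. Let $c_{rK}^t$ be the $r$-th row of $w_t$, placed in the $K$-th block in mode 3. Then

$$
\mathcal X_1=\sum_t\ \sum_{J=1}^{M_2}\sum_{r=1}^{n_2}\sum_{K=1}^{M_3}x^t_{JK}\circ b_{Jr}\circ c^t_{rK}
$$

for some quaternion vectors $x^t_{JK}$. So $\mathcal X_1$ is a sum of at most $\delta_1n_2n_3$ product blocks of shape $(M_2,n_2,M_3)$ in mode 1.

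In the same way, expanding a real basis of $W_2^\nu$ by rows writes $\mathcal X_2$ as at most $\delta_2n_1n_3$ product blocks of shape $(M_1,n_1,M_3)$ in mode 2. Expanding a right basis of $W_3^\nu$ by columns writes $\mathcal X_3$ as at most $\delta_3n_1n_2$ product blocks of shape $(M_1,n_2,M_2)$ in mode 3. All vectors in mode 2 are real.

Fix $\eta>0$ and $k$. Apply Lemma 4.3 with $h=\max(n_1,n_2)$ and $g=k^2$. Then $\mathcal X_1$ is a limit of sums of at most

$$
\delta_1n_2n_3\Big\lceil\frac{M_2}{mg}\Big\rceil\Big\lceil\frac{M_3}{m'g}\Big\rceil(1+\eta)mm'=(1+\eta+o(1))\frac{\delta_1N_2N_3}{k^4}
$$

grids of side $k^2$. The analogous counts hold for $\mathcal X_2$ and $\mathcal X_3$. Group the grids in triples, one from each mode, adding zero grids if necessary. Lemma 4.4 gives the stated bound with the factor $(1+\eta+o(1))(1+17/k)$. Since $\eta$ and $k$ are arbitrary, the theorem follows. ∎

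**Remark 4.6.** The closest earlier statement is the amplification result of Buczyński and Michałek [3, Proposition 3.2]. It starts from rank-one terms whose tangent spaces fill the ambient space, and it bounds the exact rank. Theorem 4.5 bounds only the border rank. However, it allows three unrelated subspaces that need not be spanned by rank-one matrices, and $\mathcal L(W)$ need not be the ambient space. These freedoms are what allow us to use Section 3.

## 5. Quaternion ranks of real tensors

We first prove a lower bound for all formats. We then match it asymptotically in two regimes, and finally turn to the exact rank.

### 5.1. Lower bound

**Theorem 5.1 (Lower bound).** *In every format, almost every real tensor satisfies*

$$
\underline{\mathrm R}_{\mathbb H}(\mathcal T)\ge\frac{N_1N_2N_3}{\Delta(N_1,N_3)+N_2}.
$$

*Proof.* Let $V$ be the space of real tensors. Let $S$ be the image of the polynomial map $\Phi$ that sends $(a_f,b_f,c_f)_{f\le F}$ to $\sum_fa_f\circ b_f\circ c_f$, and let $\operatorname{cl}S$ be its closure. Suppose that $V\cap\operatorname{cl}S$ has positive measure. We must show that $n:=N_1N_2N_3-FN_2$ is at most $F\Delta(N_1,N_3)$, and we may assume $n>0$.

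We use two standard facts of semialgebraic geometry [1]. First, $\operatorname{cl}S$ has a finite stratification into semialgebraic manifolds, compatible with $S$ and $V\cap\operatorname{cl}S$, that satisfies Whitney's condition (a) [1, §9.7]. This condition says that if points of one stratum converge to a point of another, then every limit of their tangent spaces contains the tangent space at the limit point. Second, over each stratum contained in $S$, the map $\Phi$ has a semialgebraic section, which is smooth on a dense open subset.

Some stratum is open in $V$. Choose a point $\mathcal T$ in it, and a stratum $\Sigma\subset S$ whose closure contains $\mathcal T$. Approach $\mathcal T$ through points of $\Sigma$ where the section is smooth, passing to a subsequence along which the tangent spaces converge. These tangent spaces lie in images of the differential $D\Phi$, and their limit contains $V$. We obtain $\mathbb R$-linear maps

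$$
\iota_\nu:V\to\operatorname{im}D\Phi_\nu
$$

that converge to the inclusion of $V$.

Varying the three factors separately gives $\operatorname{im}D\Phi_\nu=L_\nu+Z_\nu+R_\nu$. Here $L_\nu=\{\sum_fx_f\circ b_f\circ c_f\}$ is a left subspace of dimension at most $FN_1$. Similarly, $R_\nu$ is a right subspace of dimension at most $FN_3$, and $Z_\nu$ has real dimension at most $FN_2$. Hence $\iota_\nu^{-1}(L_\nu+R_\nu)$ has dimension at least $n$.

Vectorize $n$ orthonormal tensors of this space as the rows of a real matrix $G_\nu$. Their images under $\iota_\nu$ are the rows of a matrix $X_\nu+Y_\nu$ with

$$
\operatorname{rank}_RX_\nu\le FN_1,\qquad\operatorname{rank}_LY_\nu\le FN_3,\qquad X_\nu+Y_\nu-G_\nu\to0.
$$

Multiplying on the right by $G_\nu^{\mathsf T}$ shows that $(n;FN_1,FN_3)$ is admissible. Lemma 3.2 completes the proof. ∎

### 5.2. Thin formats

**Theorem 5.2 (Thin formats).** *Suppose that $N_1,N_2,N_3\to\infty$ and $N_1/N_3\to\lambda\in(0,\infty)$. Then, uniformly over real tensors,*

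$$
\underline{\mathrm R}_{\mathbb H}(\mathcal T)\le(1+o(1))\frac{N_1N_2N_3}{\Delta(N_1,N_3)}.
$$

*If also $N_2=o(N_1)$, asymptotic equality holds for almost every real tensor.*

*Proof.* Let $X+Y\to I_n$ realize an admissible triple $(n;x,y)$. In the format $1\times n\times1$, let $W_1$ be the left span of the rows of $X$, let $W_2=0$, and let $W_3$ be the right span of the rows of $Y$. For each real row vector $t$ we have $tX+tY\to t$. So $(x/n,0,y/n)$ is achievable.

By Theorem 3.4, the triple $(x,0,y)/\Delta(x,y)$ is therefore achievable for all positive integers $x,y$. Apply Theorem 4.5, and let $x/y\to\lambda$. Continuity and homogeneity of $\Delta$ give the upper bound. If $N_2=o(N_1)$, Theorem 5.1 matches it. ∎

Compared with the parameter count (2.2), the gain in thin formats is the factor $\Delta(N_1,N_3)/(N_1+N_3)$, whose limit exceeds one for every $\lambda$. By (3.3), the formula for $\Delta$ changes infinitely often as the outer dimensions approach each other:

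| $N_3/N_1$ | $(0,\frac13]$ | $[\frac13,\frac12]$ | $[\frac12,\frac35]$ | $\cdots$ | $1$ |
|---|---|---|---|---|---|
| $\Delta(N_1,N_3)$ | $N_1+4N_3$ | $\frac43N_1+3N_3$ | $\frac32N_1+\frac83N_3$ | $\cdots$ | $4N_1$ |

**Corollary 5.3 (The factor two is optimal).** *If $P\to\infty$ and $P/N\to0$, almost every real $N\times P\times N$ tensor satisfies*

$$
\underline{\mathrm R}_{\mathbb H}=(1+o(1))\frac{NP}4,\qquad \underline{\mathrm R}_{\mathbb C}=(1+o(1))\frac{NP}2 .
$$

*In particular, the supremum of $\underline{\mathrm R}_{\mathbb C}/\underline{\mathrm R}_{\mathbb H}$ over all nonzero real third-order tensors is $2$.*

*Proof.* The first formula is Theorem 5.2. The other claims follow from it and the two parts of Proposition 2.1. ∎

### 5.3. Proportional formats

When $N_2$ is comparable to the outer dimensions, the space $W_2$ must also be used.

**Lemma 5.4 (Frames using all three modes).** *Let $d\ge2$ be an integer, let $\kappa=1-1/d^2$, and let $\theta\in(0,1]$ be rational. Then $(\kappa\theta/4,\ 1-\kappa\theta^2,\ \kappa\theta/4)$ is achievable.*

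*Proof.* We start with $\theta=1$. Put $D=d^2-1$ and fix a basis $G_1,\dots,G_D$ of the real traceless $d\times d$ matrices. Describe a real $d\times d^2\times d$ tensor $\mathcal T$ by its lateral slices $(T_0,\dots,T_D)$. Write $T_0=\gamma_0I+\sum_{s=1}^D\gamma_sG_s$, put $X_s=T_s+\varepsilon^{-1}\gamma_sI$, and define

$$
\begin{aligned}
\mathcal P&=\Big(\varepsilon\sum_sX_sG_s,\ X_1,\dots,X_D\Big),\\
\mathcal Q&=\Big(\varepsilon\sum_sG_sX_s,\ X_1,\dots,X_D\Big),\\
\mathcal Z&=\big(\gamma_0I,\ -\varepsilon^{-1}\gamma_1I,\dots,-\varepsilon^{-1}\gamma_DI\big).
\end{aligned}
$$

Both $\mathcal P+\mathcal Z$ and $\mathcal Q+\mathcal Z$ tend to $\mathcal T$ as $\varepsilon\to0$.

The $i$-th horizontal slice of $\mathcal P$ is a linear function of the $i$-th rows of $X_1,\dots,X_D$, and this function depends only on $\varepsilon$. So these slices lie in a real space $U_\varepsilon$ of dimension $dD$ that is independent of $\mathcal T$. The same holds for the frontal slices of $\mathcal Q$, using columns.

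A real $d\times4d^2\times d$ tensor is a concatenation along mode 2 of four such tensors $\mathcal T^1,\dots,\mathcal T^4$. Define $\mathcal X_1,\mathcal X_2,\mathcal X_3$ by their four parts

$$
\mathcal X_1^\beta=\frac12\sum_\alpha e_\alpha\overline{e_\beta}\,\mathcal P^\alpha,\qquad
\mathcal X_2^\beta=\mathcal Z^\beta,\qquad
\mathcal X_3^\beta=\frac12\sum_\alpha e_\beta\overline{e_\alpha}\,\mathcal Q^\alpha .
$$

By (3.1),

$$
\mathcal X_1^\beta+\mathcal X_2^\beta+\mathcal X_3^\beta=\frac12\sum_\alpha\Big(E_{\alpha\beta}(\mathcal P^\alpha+\mathcal Z^\alpha)+\overline E_{\alpha\beta}(\mathcal Q^\alpha+\mathcal Z^\alpha)\Big)\longrightarrow\mathcal T^\beta .
$$

The horizontal slices of $\mathcal X_1$ lie in the left span of $\{(\overline{e_\beta}\,u)_\beta:u\in U_\varepsilon\}$, which has dimension at most $dD$. Likewise, the frontal slices of $\mathcal X_3$ lie in a right space of dimension at most $dD$. The lateral slices of $\mathcal X_2$ lie in $\mathbb RI_d$. The densities are $(\kappa/4,1/d^2,\kappa/4)$, as claimed.

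For $\theta=p/q$, use the format $qd\times4d^2\times qd$, and view lateral slices as $q\times q$ arrays of $d\times d$ blocks. Apply the construction to each block of the upper-left $p\times p$ corner, and put all other entries into $\mathcal X_2$. The spaces $W_1,W_3$ have dimension at most $pdD$. The space $W_2$ consists of the real matrices whose blocks in the corner are scalar, so its dimension is $q^2d^2-p^2D$. These give the stated densities. ∎

**Theorem 5.5 (Proportional formats).** *Let $N\to\infty$.*

1. *If $P/N\to4/(d^2-1)$ for a fixed integer $d\ge2$, almost every real $N\times P\times N$ tensor satisfies $\underline{\mathrm R}_{\mathbb H}=(1+o(1))N^2/d^2$.*
2. *Almost every real $N\times N\times N$ tensor satisfies*
$$
\frac{N^2}5\le\underline{\mathrm R}_{\mathbb H}\le\Big(\frac{\sqrt{73}-1}{36}+o(1)\Big)N^2,\qquad \frac{\sqrt{73}-1}{36}=0.2095\ldots
$$

*Both upper bounds hold for every real tensor.*

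*Proof.* The lower bounds follow from Theorem 5.1, since $\Delta(N,N)=4N$. The upper bounds follow from Theorem 4.5 and Lemma 5.4. For part 1, take $\theta=1$. For part 2, take $d=3$ and let $\theta$ approach $(\sqrt{73}-1)/8$, the positive solution of $2\theta/9=1-8\theta^2/9$. ∎

For example, almost every real $3n\times4n\times3n$ tensor has quaternion border rank $(2.25+o(1))n^2$. Its real and complex border ranks are at least $3.6n^2$.

### 5.4. Exact rank

The preceding constructions use limits. The symmetry behind (3.1) can also lower the exact rank.

**Proposition 5.6 (Separation of exact ranks).** *There is an explicit tensor $\mathcal T\in\mathbb Q^{18\times10\times18}$ with*

$$
\mathrm R_{\mathbb H}(\mathcal T)\le31<32\le\mathrm R_{\mathbb C}(\mathcal T)\le\mathrm R_{\mathbb R}(\mathcal T).
$$

The construction and proof are in Appendix A.

## 6. Conclusion

On real tensors, quaternion rank and border rank differ from their real and complex counterparts. For large thin formats with proportional outer dimensions, the quaternion border rank of almost every real tensor is asymptotically determined by the left–right splitting of a real matrix. With equal outer dimensions it is asymptotically half the complex border rank, which is the largest possible gain.

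Two questions remain open. The constant for cubic tensors is only located between $1/5$ and $(\sqrt{73}-1)/36$. Also, we do not know whether the exact quaternion rank of almost every large real tensor is smaller than its real rank. Our asymptotic constructions use diverging factors and very large dimensions, and we make no claim about their numerical performance.

## Appendix A. Proof of Proposition 5.6

We adjoin rank-one slices to a small core and use the substitution method, a standard device for controlling tensor rank [5, 12].

**Construction.** Let $u_1,u_2,u_3$ be the unit vectors of $\mathbb R^3$, and put

$$
(v_1,\dots,v_7)=(u_1,\ u_2,\ u_3,\ u_1+u_2,\ u_2+u_3,\ u_1+u_3,\ u_1).
$$

Below, $s\in\{1,\dots,5\}$ and $t\in\{0,1,2\}$. Each triple $(v_s,v_{s+1},v_{s+2})$ is a basis. Let $(w_{s0},w_{s1},w_{s2})$ be its dual basis.

As the space of mode 2, take the $10$-dimensional space of $5\times3$ arrays with zero row sums, with a rational basis. Let $b$ be the array whose rows all equal $(1,-2,1)$. Let $g_{st}$ be a nonzero integer array in this space that is supported on row $s$ and vanishes at position $(s,t)$.

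Extend $u_1,u_2,u_3$ by $15$ further unit vectors $f_{st}$ to a basis of $\mathbb R^{18}$. Define

$$
\mathcal S=\sum_{i=1}^3u_i\circ b\circ u_i,\qquad
\mathcal T=\mathcal S+\sum_{s,t}\big(f_{st}\circ g_{st}\circ w_{st}+w_{st}\circ g_{st}\circ f_{st}\big).
$$

A *correction* is a $3\times10\times3$ tensor of the form

$$
\sum_{s,t}\big(x_{st}\circ g_{st}\circ w_{st}+w_{st}\circ g_{st}\circ z_{st}\big).
$$

**Upper bound.** Let $a=(1,\mathbf i,\mathbf j)^{\mathsf T}$. The matrix $I_3-aa^{\mathsf H}$ equals minus its transpose. For each $s$, it is therefore a quaternion combination of the real matrices $w_{st}w_{st'}^{\mathsf T}$ with $t\ne t'$.

For each such pair $t,t'$, the part of $b$ supported on row $s$ is a real combination of $g_{st}$ and $g_{st'}$. It follows that $\mathcal S-a\circ b\circ\overline a$ is a correction with quaternion vectors $x_{st},z_{st}$. Hence

$$
\mathcal T=a\circ b\circ\overline a+\sum_{s,t}\Big((f_{st}+x_{st})\circ g_{st}\circ w_{st}+w_{st}\circ g_{st}\circ(f_{st}+z_{st})\Big),
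$$

which is a Q-CPD with $31$ terms.

**Lower bound.** Suppose that $\mathcal T$ has a complex CPD with at most $31$ terms. Its last $15$ horizontal slices $g_{st}w_{st}^{\mathsf T}$ are linearly independent. So $15$ of the vectors in mode 1 span a complement of $\mathbb C^3$ in $\mathbb C^{18}$. Project mode 1 onto $\mathbb C^3$ along this complement. This removes $15$ terms and leaves the last $15$ frontal slices unchanged.

Repeating the argument in mode 3 removes $15$ more terms. Thus $\mathcal S$ plus a complex correction equals a single, possibly zero, term $p\circ\beta\circ q$.

Contract modes 1 and 3 with $v_{s+t}$, and take the entry $(s,t)$ in mode 2. This annihilates every correction, and gives

$$
b_{st}=\beta_{st}\,\pi_{s+t},\qquad\text{where}\quad \pi_m=\frac{(v_m^{\mathsf T}p)(v_m^{\mathsf T}q)}{v_m^{\mathsf T}v_m}.
$$

All $\pi_m$ are therefore nonzero. Since the rows of $\beta$ sum to zero,

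$$
\pi_s^{-1}-2\pi_{s+1}^{-1}+\pi_{s+2}^{-1}=0\qquad(s=1,\dots,5).
$$

So $\pi_1^{-1},\dots,\pi_7^{-1}$ is an arithmetic progression. As $\pi_7=\pi_1$, all $\pi_m$ equal one number $\pi\ne0$.

The quadratic form $(v^{\mathsf T}p)(v^{\mathsf T}q)-\pi\,v^{\mathsf T}v$ then vanishes at every $u_i$ and every $u_i+u_j$, so it is zero. This is impossible, because $v^{\mathsf T}v$ has rank three, while a product of two linear forms has rank at most two. ∎
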